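# Length-Independent Learning of Multi-Step Reasoning from Final Answers via Error Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning an autoregressive reasoning process from prompts and final answers alone. For a next-token class of VC dimension $d$ and $T$ hidden steps, this takes order $dT$ examples in the worst case. We ask: *Does the stability of a reasoning process remove the statistical cost of its length?* We show that it does. Let $\rho$ bound the error amplification factor of the target, which sums products of Jacobian norms over all paths to the answer. Let $H=\lceil\rho/\varepsilon\rceil$ for a tolerance $\varepsilon$. First, for every class of scalar generators with pseudo-dimension $d$, we show that $O(Hd\log(HT))$ examples suffice. Second, we prove a bound of $O(H^2d(d+\log H))$, which does not involve $T$. Finally, we prove a lower bound of $\Omega(Hd\min\{d,\log T\})$, provided $d$ and $\log T$ exceed a constant multiple of $\log(Hd)$. In this range the first bound is optimal for $T\le 2^d$, and the quadratic dependence on $d$ in the second is necessary. The underlying covering bounds extend to vector-valued tokens and to sampled binary tokens.

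## 1 Introduction

A reasoning model answers a prompt $x$ by generating tokens $u_1,\dots,u_T$, each computed from the prompt and the earlier tokens. Often only the answer $u_T$ is available for training. This is typical when intermediate steps are continuous vectors [10], for which nobody supplies labels. We study how many prompt–answer pairs such a model needs.

Joshi et al. [12] formalized this *end-to-end* problem for binary tokens. They showed that a next-token class of VC dimension $d$ needs $\Theta(dT)$ examples in the worst case. They also began the search for conditions that avoid this cost: finite classes need no dependence on $T$, and finite Littlestone dimension gives logarithmic dependence. Hanneke, Mehalel and Moran [9] showed that essentially every growth rate between constant and linear occurs. The dependence disappears when the intermediate tokens are observed [2, 9, 15]. To our knowledge, no condition on a generator's dynamics was known to remove it, for general classes, when they are hidden.

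Our condition comes from Li, Zhang, Duan and Zhang [14]. They bound the inference error of a fixed model by an *error amplification factor*, the sum over all paths to the final step of products of input Jacobian norms. They do not prove sample complexity bounds. We show that a worst-case version of their factor takes the place of $T$ in end-to-end learning.

We begin by using the path sums to define a norm on chains. In this norm, regenerating all tokens of a draft in parallel brings it closer to the true chain by at least its current error on the answer (cf. Lemma 3.1). Hence $H=\lceil\rho/\varepsilon\rceil$ parallel rounds approximate a chain of any length, and a generator can be described round by round (cf. Theorem 3.2).

Next, we remove a remaining factor of $\log T$. It arises because different generators may rely on different steps. We show that a class of small dimension cannot have many members that each react to their own rarely used tokens (cf. Lemma 3.3). This yields a bound free of $T$ (cf. Theorem 3.4).

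**Summary of contributions.** The table gives the sample complexity for scalar tokens at constant error rate and confidence. The last three rows are new, and are stated in the parameter range of Theorem 3.6.

| Assumption | Upper bound | Lower bound |
|---|---|---|
| None, binary tokens [12] | $O(dT)$ | $\Omega(dT)$ |
| Stable target, $T\le 2^d$ | $O(Hd\log T)$ | $\Omega(Hd\log T)$ |
| Stable target, any $T>2^d$ | $O(H^2d^2)$ | $\Omega(Hd^2)$ |
| Stable, with Jacobian bounds shared by the class | $O(Hd\log H)$ | $\Omega(Hd)$ |

For fixed $H$, the rate is therefore $\Theta(d\min\{d,\log T\})$. A factor of $H$ remains open in the third row, and a factor of $\log H$ in the fourth.

## 2 Preliminaries

Let $\mathcal X$ be a set of prompts. Let the token set $\mathcal Y$ be a nonempty subset of the Euclidean unit ball of $\mathbb R^p$. A *generator* $f$ maps a prompt and a sequence of fewer than $T$ tokens to a token. Its chain $u\in\mathcal Y^T$ on $x$ and its answer are
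$$u_t=f(x,u_{<t}),\qquad \mathrm{ans}_f(x)=u_T.$$

The *pseudo-dimension* of a real-valued class is the largest number of points $z_i$, with thresholds $\theta_i$, on which the indicators $\mathbf 1[g(z_i)>\theta_i]$ realize every pattern. We consider a class $\mathcal F$ of generators whose coordinate functions $(x,z,c)\mapsto f(x,z)_c$ have pseudo-dimension at most $d$, where $d\ge1$.

An *influence matrix* for $f$ at $x$ is a nonnegative, strictly lower triangular matrix $A$ such that
$$\|f(x,z_{<t})-f(x,z'_{<t})\|\le\sum_{i<t}A_{ti}\|z_i-z_i'\|\quad\text{for all } t \text{ and } z,z'\in\mathcal Y^T.\tag{1}$$
For differentiable $f$ and convex $\mathcal Y$, one can take $A_{ti}$ to be the supremum of the spectral norm of the Jacobian of step $t$ with respect to token $i$. Define
$$w_T=1,\qquad w_i=\sum_{t>i}w_tA_{ti}\quad(i<T).\tag{2}$$
Thus $w_i$ sums the products of entries of $A$ over all paths from step $i$ to step $T$.

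We call $f$ *$\rho$-stable* if, at every prompt, it has an influence matrix with $\sum_t w_t\le\rho$. The matrix may depend on both $f$ and $x$. For example, row sums of at most $1-\kappa$ give $\rho\le1/\kappa$ for every $T$. Write $\mathcal F_\rho$ for the $\rho$-stable members of $\mathcal F$.

Apart from the term $w_T=1$, the sum $\sum_tw_t$ is the factor of [14], with one change: we bound the Jacobians at all prefixes, not only the correct ones. Section 3.3 explains why.

**Problem statement.** A learner knows $\mathcal F$ and $\rho$. It receives $n$ independent pairs $(x,\mathrm{ans}_{f^\star}(x))$, with $x\sim P$, for an unknown $P$ and an unknown $f^\star\in\mathcal F_\rho$. With probability $1-\delta$, its predictions must be within $\varepsilon$ of $\mathrm{ans}_{f^\star}$ outside a set of prompts of probability $\alpha$. We seek the smallest such $n$ in the worst case over classes.

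**Notations.** We take $\rho\ge1$ and $\varepsilon,\alpha,\delta\in(0,1/2]$, and set $H=\lceil\rho/\varepsilon\rceil$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For $S\subseteq[T]$, let
$$w(S)=\sum_{t\in S}w_t,\qquad \|v\|_{w,S}=\sum_{t\in S}w_t\|v_t\|,\qquad\|v\|_w=\|v\|_{w,[T]}.$$
Let $\mathcal E(\varepsilon)$ be the supremum of $\log|\mathcal G|$ over finitely supported $P$ and finite $\mathcal G\subseteq\mathcal F_\rho$ whose answer functions are pairwise more than $\varepsilon$ apart in $L^1(P)$. We make the usual measurability assumptions.

## 3 Theoretical Analysis

We first bound the entropy $\mathcal E$ with a logarithmic dependence on $T$. We then remove this dependence, and close with lower bounds.

### 3.1 Error Amplification in Parallel Decoding

Fix $f$ and $x$. The *parallel update* $F_f(z)_t=f(x,z_{<t})$ regenerates every token of a draft $z$ at once. The true chain $u$ is its fixed point.

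**Lemma 3.1.** *For every $z\in\mathcal Y^T$,*
$$\|F_f(z)-u\|_w\le\|z-u\|_w-\|z_T-u_T\|.$$

*Proof.* By (1) and (2), the left side is at most
$$\sum_t w_t\sum_{i<t}A_{ti}\|z_i-u_i\|=\sum_{i<T}w_i\|z_i-u_i\|.\qquad\square$$

Every draft starts within distance $2\rho$ of $u$. So the answer errors of successive drafts sum to at most $2\rho$, whatever the value of $T$.

**Theorem 3.2.** *We have $\mathcal E(\varepsilon)\lesssim Hd\log(HTp)$. If the influence matrices certifying $\rho$-stability can be chosen to depend only on the prompt, then $\mathcal E(\varepsilon)\lesssim Hd\log(Hp)$.*

The proof runs $H$ parallel rounds. In each round it replaces $f$ by an element of a small cover of the class on the prefixes of the current draft. Details are in Appendix A.1.

### 3.2 Removing the Dependence on Length

When the weights $w$ vary with the generator, the proof above must cover every step accurately, which costs $\log T$. The next lemma lets us ignore steps that few generators rely on.

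**Lemma 3.3 (Splicing).** *Fix $y\in\mathcal Y^m$ and a class of functions $\mathcal Y^m\to[-1,1]$ of pseudo-dimension at most $d$. Let $(g,a,z)$ be a finitely supported random triple, where $g$ is in the class, $z\in\mathcal Y^m$, and $a\in\mathbb R_+^m$ satisfies*
$$|g(v)-g(v')|\le\sum_i a_i\|v_i-v_i'\|\quad\text{for all }v,v'.$$
*Suppose $\Pr(z_i\ne y_i)\le\beta$ for every $i$. Then, for $\gamma\in(0,1]$ and $L>0$,*
$$\Pr\big(|g(z)-g(y)|>\gamma\ \text{ and }\ \|a\|_1\le L\big)\le 320\cdot4^d\,L\beta/\gamma^2.$$

The perturbation $z$ may depend on $g$, and may change exactly the tokens that $g$ reads. If many functions reacted to their own perturbations, we could splice these together and switch the functions on and off independently. That would shatter $d+1$ points. Appendix A.2 gives the proof.

**Theorem 3.4.** *For every $T$,*
$$\mathcal E(\varepsilon)\lesssim H^2d\,\big(d+\log(Hp)\big).$$

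The proof, in Appendix A.3, applies Lemma 3.1 to a hybrid chain. The hybrid follows the draft on widely used steps and the true chain elsewhere. Lemma 3.3 shows that the hybrid and the draft have nearly the same update.

We write $\Gamma$ for the smallest applicable bound in Theorems 3.2 and 3.4. These bounds also hold for stochastic generators, whose learning is studied in [6]. Here tokens lie in $\{\pm1\}$, and $f(x,z)\in[-1,1]$ is the mean of the next token. Stability is still defined by (1) and (2), and $\mathrm{ans}_f(x)=\mathbb E[u_T\mid x]$.

**Corollary 3.5.** *Theorems 3.2 and 3.4 hold for sampled binary tokens, with $p=1$. Least squares over $\mathcal F_\rho$ has excess squared error at most $\varepsilon$, with probability $1-\delta$, from $O((\Gamma+\log(1/\delta))/\varepsilon^2)$ prompt–answer pairs.*

### 3.3 Lower Bounds in Gated Models

We now show that the factors in these bounds are needed.

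**Theorem 3.6.** *Let $\rho\ge2$ and $\varepsilon\le1/12$, and suppose that*
$$\ell:=\min\{d,\log_2T\}\ge32\log_2(Hd).$$
*There is a class of $\rho$-stable generators on $\mathcal Y=[-1,1]$, with pseudo-dimension at most $d$, whose answers realize every pattern in $\{\pm2\varepsilon\}^N$ on $N\gtrsim Hd\ell$ prompts. There is also such a class with $N\gtrsim Hd$ whose members share one influence matrix.*

The construction is a sequence of $\Theta(H)$ gates. Each gate checks the previous block against a key and then writes a new key, which reveals order $d\ell$ further bits about the generator. Each gate amplifies errors by only $1+O(1/H)$. The proof is in Appendix A.5.

**Examples.** Two weaker notions of stability do not give length-independent bounds.

First, it is not enough to bound Jacobians along the correct chain. Any binary generator extends to real prefixes by rounding. Its Jacobians then vanish along its chain, while the $\Omega(dT)$ lower bound of [12] persists.

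Second, it is not enough to bound the path sum at each prefix separately. Take $T=2^N+1$ and prompts $x\in[N]$. Give each $\sigma\in\{0,1\}^N$ its own step. Generator $\sigma$ writes $\sigma_x$ at that step, writes zero at the other intermediate steps, and answers with the maximum token. Wherever the Jacobian exists, its path sum is $2$. At each prefix, all generators but at most one agree, so the pseudo-dimension is at most one. Yet the answers shatter $N=\log_2(T-1)$ prompts.

**Comparison with prior work.** The end-to-end bounds of [9, 12] depend on combinatorial properties of the whole class. Ours require only finite pseudo-dimension and a stable target. They therefore cover classes of infinite Littlestone dimension, such as those that apply a threshold to the prompt. Unlike the length-independent bounds for supervised chains [2, 9, 15], they use no intermediate labels.

## 4 Proposed Method

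The analysis suggests fitting the answers under a constraint on the error amplification factor, and then aggregating independent fits.

**Algorithm 1: Stability-constrained learning from answers**

1. Split the data into $K=\lceil8\ln(2/(\alpha\delta))\rceil$ equal batches.
2. For each batch, choose a generator in $\mathcal F_\rho$ that reproduces its answers.
3. On a new prompt, run all $K$ generators. Return an answer that is within $2\varepsilon/3$ of more than half of the $K$ answers. If there is none, return any of them.

**Theorem 4.1.** *Algorithm 1 solves the learning problem of Section 2 with*
$$n\lesssim\frac{\Gamma}{\alpha}\log\frac1{\alpha\delta}$$
*examples. Under the conditions of Theorem 3.6, with $\alpha\le1/8$ and $\delta\le1/100$, there is a class for which every learner needs $n\gtrsim Hd\min\{d,\log T\}/\alpha$. With a shared influence matrix, the lower bound is $n\gtrsim Hd/\alpha$.*

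Appendix A.6 contains the proof. The table in the introduction follows, since $\log H\lesssim\min\{d,\log T\}$ in its parameter range.

**Remark 4.2.** These guarantees are statistical. We do not claim that the second step of Algorithm 1 can be carried out efficiently.

## 5 Related Work

**Learning autoregressive generators.** The PAC framework is due to [12]. With observed chains, [9] removed the dependence on length, and [2, 15] obtained optimal rates. Stochastic generators are studied in [6]. The lower bound of [12] makes a chain reveal its generator one piece at a time. Our construction follows that idea, and adds nearly lossless continuous gates and sparse keys.

**Generalization of recurrent models.** The VC dimension of recurrent networks can grow with the sequence length [13]. Contractive recurrences can be truncated [16], and admit bounds based on the norms of their parameters [5]. Our setting has no parameterization and no limit on memory: a stable generator may read its first token at its last step.

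**Techniques.** The path sums come from [14], and also appear in Dobrushin's comparison method. The parallel update is Jacobi decoding [17]. Covering one stage at a time follows [4], and passing from dual shattering to shattering is Assouad's argument [3]. The conditioning argument in Theorem 4.1 follows analyses of majority votes such as [1].

## 6 Conclusion

A bounded error amplification factor makes end-to-end learning possible with a number of examples independent of the reasoning length. For a fixed factor and tolerance, the sample complexity grows as $d\log T$ and levels off at $d^2$. Two quantitative questions remain: whether $H^2$ can be reduced to $H$ in Theorem 3.4, and whether the factor $\log H$ is needed when the influence matrix is shared.

## A Complete Proofs

The proofs are arranged as follows.

- Appendices A.1–A.4 prove the entropy bounds.
- Appendix A.5 gives the lower-bound construction.
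- Appendix A.6 derives the sample complexity.

We use three published facts.

**Fact 1** [11]. For a $[0,1]$-valued class of pseudo-dimension at most $d$ and any probability measure $Q$, a set that is pairwise more than $\gamma$ apart in $L^1(Q)$ has at most $e(d+1)(2e/\gamma)^d$ elements, where $\gamma\in(0,1]$. Hence a $[-1,1]$-valued class has a $\gamma$-cover by at most $(60/\gamma)^d$ of its own members.

**Fact 2** (Pollard's inequality; [8, Theorem 9.1]). Suppose a $[0,1]$-valued class has $L^1$ covers of radius $\tau/8$ and size $M$ under every empirical measure. Then, on $m$ independent samples, all empirical means are within $\tau$ of their expectations, except with probability $8Me^{-m\tau^2/128}$.

**Fact 3** [7]. For $\alpha\le1/8$ and $\delta\le1/100$, PAC learning a binary class of VC dimension $N\ge2$ requires at least $(N-1)/(32\alpha)$ examples.

### A.1 Proof of Theorem 3.2

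It suffices to bound $\mathcal E(36\varepsilon)$, since replacing $\varepsilon$ by $\varepsilon/36$ multiplies $H$ by at most $36$.

Fix a finitely supported $P$ and a finite $\mathcal G\subseteq\mathcal F_\rho$ whose answer functions are pairwise more than $36\varepsilon$ apart. Fix an influence matrix certifying $\rho$-stability for each pair $(f,x)$. The symbols $A$, $w$ and $u$ refer to this pair. The expectation $\mathbb E$ is over a uniform $f\in\mathcal G$ and an independent $x\sim P$.

We build successively finer partitions $\Pi_0=\{\mathcal G\},\Pi_1,\dots,\Pi_H$ and drafts $y^0,\dots,y^H\in\mathcal Y^T$. The draft $y^k$ depends only on $x$ and on the cell of $\Pi_k$ containing $f$. The initial draft is an arbitrary constant.

**(1) Refining a cell.** Consider a cell of $\Pi_k$. Suppose we have weights $\nu_t(x)\ge0$, the same for all its members, with $1\le\sum_t\nu_t(x)\le W$.

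For each $x$, $t$ and coordinate $c\in[p]$, place mass $P(x)\nu_t(x)$ on the point $(x,y^k_{<t},c)$. The total mass is at most $pW$. Apply Fact 1 to the normalized measure, with radius $\varepsilon/(pW)$. This splits the cell into at most $(60pW/\varepsilon)^d$ parts, each with a representative $g$. On each part, set $y^{k+1}=F_g(y^k)$.

The Euclidean norm is at most the $\ell_1$ norm, so every $f$ in the cell satisfies
$$\mathbb E_x\sum_t\nu_t(x)\,\|y^{k+1}_t-F_f(y^k)_t\|\le\varepsilon.\tag{3}$$

**(2) Counting generators.** We claim that
$$\mathbb E\,\frac1H\sum_{k=0}^{H-1}\|y^k_T-u_T\|\le9\varepsilon\quad\Longrightarrow\quad|\mathcal G|\le2|\Pi_H|.\tag{4}$$
Each cell of $\Pi_H$ determines the function $x\mapsto H^{-1}\sum_{k<H}y_T^k$. By the triangle inequality and Markov's inequality, at least half of the generators have an answer function within $18\varepsilon$ of their cell's function in $L^1(P)$. By separation, each cell contains at most one of these generators. This proves (4).

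**(3) Summing the errors.** Suppose $\nu_t\ge w_t$ always. Lemma 3.1 and (3) give
$$\mathbb E\|y^{k+1}-u\|_w\le\mathbb E\|y^k-u\|_w-\mathbb E\|y^k_T-u_T\|+\varepsilon.$$
Since $\|y^0-u\|_w\le2\rho$, the average in (4) is at most $2\rho/H+\varepsilon\le3\varepsilon$. Therefore
$$\log|\mathcal G|\le\log2+Hd\log(60pW/\varepsilon).$$
In general, take $\nu_t=\rho$ and $W=\rho T$. If the influence matrix depends only on the prompt, take $\nu=w$ and $W=\rho$. $\square$

### A.2 Proof of Lemma 3.3

Suppose $|g(z)-g(y)|>\gamma$. Then some multiple $\theta$ of $\gamma/2$ lies between the two values, at distance at least $\gamma/4$ from both. There are at most $5/\gamma$ such multiples in $[-1,1]$. So the event in the lemma is covered by at most $10/\gamma$ events of the form
$$U=\{g(y)\le\theta-\gamma/4,\quad g(z)\ge\theta+\gamma/4,\quad\|a\|_1\le L\},$$
or the same with the roles of $g(y)$ and $g(z)$ exchanged. The two forms are treated identically.

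Let $r=2^{d+1}$. It suffices to prove $\Pr(U)\le8r^2L\beta/\gamma$. Suppose this fails.

Draw $r$ independent triples $(g^l,a^l,z^l)$ conditioned on $U$, and let $S_l=\{i:z^l_i\ne y_i\}$. Each index belongs to $S_l$ with probability at most $\beta/\Pr(U)$. By independence,
$$\mathbb E\sum_{l\ne l'}\ \sum_{i\in S_{l'}}a^l_i\le\frac{r^2L\beta}{\Pr(U)}<\frac\gamma8.$$
Fix an outcome in which the sum is below $\gamma/8$.

For $I\subseteq[r]$, define a spliced sequence $z^I$. If $i\in S_l$ for some $l\in I$, set $z^I_i=z^l_i$ for the least such $l$. Otherwise set $z^I_i=y_i$.

Fix $l$. Outside $\bigcup_{l'\ne l}S_{l'}$, the sequence $z^I$ agrees with $z^l$ if $l\in I$, and with $y$ if $l\notin I$. Tokens are at distance at most $2$, so the remaining positions change $g^l$ by less than $\gamma/4$. Hence
$$g^l(z^I)>\theta\iff l\in I.$$
Identify $[r]$ with $\{0,1\}^{d+1}$, and let $I_j=\{l:l_j=1\}$. The $d+1$ points $z^{I_j}$ are shattered at threshold $\theta$. This contradicts the bound on the pseudo-dimension. $\square$

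### A.3 Proof of Theorem 3.4

We keep the setup of Appendix A.1, and set
$$\Lambda=640\cdot4^dH^5p^3.$$
In round $k\in\{0,\dots,H-1\}$, let $\bar w^k(x)$ be the average of $w$ over the cell of $\Pi_k$ containing $f$. Let $\mu^k=\bar w^0+\dots+\bar w^k$.

The vector $\mu^k$ depends only on $x$ and the current cell. It is nondecreasing in $k$, and satisfies $\mu^k_T\ge1$ and $\sum_t\mu_t^k\le H\rho$.

We refine each cell using $\nu=\Lambda^H\mu^k$ and $W=\Lambda^HH\rho$. Thus
$$\log|\Pi_H|\le Hd\log(60pH^2\Lambda^H)\lesssim H^2d\,(d+\log(Hp)).$$
It remains to verify the premise of (4).

**(1) Choosing the widely used steps.** For $j\ge1$, define the band
$$B_{k,j}=\{t:\Lambda^{j-1}\mu^k_t<w_t\le\Lambda^j\mu^k_t\}.$$
Set $j_{-1}=1$. Let $j_k$ be the least $j\ge j_{k-1}$ with $\mathbb E\,w(B_{k,j})\le\varepsilon$. It exists because the bands of one round are disjoint and have total weight at most $\rho$.

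Call $(k,j)$ *skipped* if $j_{k-1}\le j<j_k$. Two distinct skipped pairs can be ordered so that $k\le k'$ and $j<j'$. Their bands are disjoint, since $t\in B_{k,j}$ implies
$$w_t\le\Lambda^j\mu_t^k\le\Lambda^{j'-1}\mu^{k'}_t.$$
Each skipped band has expected weight above $\varepsilon$. So there are at most $H$ skipped pairs, and $j_k-1\le H$.

Define
$$C_k=\{t:w_t\le\Lambda^{j_k}\mu^k_t\},\qquad D_k=\{t:w_t\le\Lambda^{j_k-1}\mu_t^k\},$$
and put $C_H=C_{H-1}$. Then
$$T\in D_k\subseteq C_k\subseteq C_{k+1},\qquad\mathbb E\,w(C_k\setminus D_k)\le\varepsilon.\tag{5}$$
On $D_k$ we have $w_t\le\nu_t$. So (3) gives
$$\mathbb E\|y^{k+1}-F_f(y^k)\|_{w,D_k}\le\varepsilon.\tag{6}$$

**(2) The other steps have little effect.** Let the hybrid $z^k$ equal $y^k$ on $C_k$ and $u$ elsewhere. We show that
$$\mathbb E\|F_f(y^k)-F_f(z^k)\|_{w,D_k}\le4\varepsilon.\tag{7}$$
Condition on $x$ and on the cell of $\Pi_k$. This fixes $y^k$ and $\mu^k$. The conditional mean of $w_i$ is at most $\mu_i^k$, so Markov's inequality gives
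$$\Pr(z^k_i\ne y^k_i)\le\Pr(i\notin C_k)\le\Lambda^{-j_k}.$$
This also holds when $\mu_i^k=0$, since then $w_i=0$ throughout the cell.

We divide the steps $t\in D_k$ into three types.

- *Steps with $\sum_iA_{ti}>H$.* By (2), $\sum_tw_t\sum_iA_{ti}\le\rho$. These steps therefore have weight at most $\rho/H$, and contribute at most $2\varepsilon$.

- *Other steps where every coordinate of $F_f(y^k)_t-F_f(z^k)_t$ is at most $1/(Hp)$ in absolute value.* These contribute at most $\rho/H\le\varepsilon$.

- *The remaining steps.* Fix $t$. Apply Lemma 3.3 to each coordinate of $f(x,\cdot)$ on prefixes of length $t-1$, with $a_i=A_{ti}$, $L=H$, $\gamma=1/(Hp)$ and $\beta=\Lambda^{-j_k}$. By a union bound over coordinates, $t$ has this type with probability at most $320\cdot4^dH^3p^3\Lambda^{-j_k}$. The expected contribution is at most
$$2\sum_t\Lambda^{j_k-1}\mu^k_t\cdot320\cdot4^dH^3p^3\Lambda^{-j_k}\le\frac{640\cdot4^dH^4p^3\rho}{\Lambda}=\frac\rho H\le\varepsilon.$$

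Adding the three contributions proves (7).

**(3) Summing the errors.** Let $\Phi_k=\|y^k-u\|_{w,C_k}$. For $k<H$ we have $\Phi_k=\|z^k-u\|_w$ and $z^k_T=y_T^k$. So Lemma 3.1 gives
$$\|F_f(z^k)-u\|_w\le\Phi_k-\|y^k_T-u_T\|.$$
Split $C_{k+1}$ into $C_{k+1}\setminus C_k$, $C_k\setminus D_k$ and $D_k$. The triangle inequality yields
$$\begin{aligned}\Phi_{k+1}\le{}&2w(C_{k+1}\setminus C_k)+2w(C_k\setminus D_k)+\|y^{k+1}-F_f(y^k)\|_{w,D_k}\\&+\|F_f(y^k)-F_f(z^k)\|_{w,D_k}+\Phi_k-\|y_T^k-u_T\|.\end{aligned}$$
Because the sets $C_k$ increase,
$$\Phi_0+2\sum_{k<H}w(C_{k+1}\setminus C_k)\le2w(C_H)\le2\rho.$$
Sum over $k$, take expectations, and use (5)–(7). We obtain
$$\mathbb E\,\frac1H\sum_{k<H}\|y^k_T-u_T\|\le\frac{2\rho}H+2\varepsilon+\varepsilon+4\varepsilon\le9\varepsilon.$$
The theorem follows from (4). $\square$

### A.4 Proof of Corollary 3.5

Let $\xi_1,\dots,\xi_T$ be independent and uniform on $[-1,1]$. Redefine the parallel update as
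$$F_f(z)_t=\operatorname{sign}\big(f(x,z_{<t})-\xi_t\big).$$
Its fixed point $u$ has the law of the sampled chain.

Call a random sequence *adapted* if its $t$-th entry depends on $\xi$ only through $\xi_{\le t}$. For adapted $z,z'$ and any generators $f,g$, integrating over $\xi_t$ gives
$$\mathbb E_\xi|F_f(z)_t-F_g(z')_t|=\mathbb E_\xi|f(x,z_{<t})-g(x,z'_{<t})|.\tag{8}$$

Run the constructions of Appendices A.1 and A.3, averaging the measure used for refinement over $\xi$. The cells, the weights and the sets $C_k,D_k$ then do not depend on $\xi$. Consequently $u$, $y^k$ and $z^k$ are all adapted.

The update enters those proofs in three places.

- Lemma 3.1 holds after averaging over $\xi$, by (8) and (1).
- Inequality (3) holds after averaging over $\xi$, by (8) and the choice of cover.
- For (7), use (8) to replace token differences by differences of means. Then apply the same three-case argument for each fixed $\xi$.

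Finally, in (4), use the cell function $x\mapsto H^{-1}\sum_{k<H}\mathbb E_\xi y^k_T$. This proves the entropy bounds. The least-squares statement follows from Fact 2, since the squared loss is bounded and Lipschitz on $[-1,1]$. $\square$

### A.5 Proof of Theorem 3.6

Set
$$h=\Big\lfloor\frac{\rho-1}{6\varepsilon}\Big\rfloor,\quad s=\lfloor d/8\rfloor,\quad b=\lfloor\ell/8\rfloor,\quad q=2^b,\quad N=hsb,\quad\gamma=\frac1{h+1}.$$
The assumptions give $H/48\le h\le H-1$, $s\ge d/16$ and $b\ge\ell/16$. Hence $N\gtrsim Hd\ell$. They also give $q\ge(Hd)^4/2$, and therefore
$$q\gamma^2\ge2(N+2),\qquad s\le q,\qquad hq^2+1\le q^3\le T.$$

**(1) Keys and gates.** Consider a tree of depth $h$. The children of each internal node are indexed by the $q^s$ polynomials over $\mathbb F_q$ of degree less than $s$. There are $2^N$ leaves and at most $2^{N+1}$ nodes.

Give each non-root node $v$ a key $c_v\in\{0,\pm1\}^{\mathbb F_q^2}$, whose support is the graph of its polynomial. Define its gate on $y\in[-1,1]^{\mathbb F_q^2}$ by
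$$G_v(y)=\max\Big\{0,\ \frac{\langle y,c_v\rangle/q-\gamma}{1-\gamma}\Big\}.$$
Then $G_v\in[0,1]$ and $G_v(c_v)=1$. The gate of the root is the constant $1$.

We claim that the signs of the keys can be chosen so that every $y$ has $G_v(y)>0$ for fewer than $M=q^2$ non-root nodes. Choose all signs independently and uniformly. If $M$ nodes have positive gates at $y$, then $\sum_v\langle y,c_v\rangle>M\gamma q$, where the sum is over those nodes. By linearity, the same inequality holds for some $y\in\{\pm1\}^{M}$.

For fixed nodes and a fixed such $y$, the sum consists of $Mq$ independent signs. Hoeffding's inequality and a union bound show that the claim fails with probability at most
$$2^M\cdot2^{(N+1)M}\cdot e^{-Mq\gamma^2/2}\le(2/e)^{M(N+2)}<1.$$
Fix signs for which the claim holds.

**(2) The generators.** The prompts are $x\in[N]$. Match the leaves $v$ bijectively with the patterns $\sigma_v\in\{\pm1\}^N$. A chain consists of $h$ blocks indexed by $\mathbb F_q^2$, then padding tokens, then the answer.

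Let $v_0,\dots,v_h=v$ be the path from the root to a leaf $v$. The generator $f_v$ outputs:

- $G_{v_{k-1}}(\text{block }k-1)\,c_{v_k}(j)$ at position $j$ of block $k$;
- $0$ at a padding position;
- $2\varepsilon\,\sigma_v(x)\,G_v(\text{block }h)$ at the last step.

By induction, block $k$ of its chain is $c_{v_k}$. Its answer is therefore $2\varepsilon\sigma_v(x)$.

**(3) Stability.** Each non-root gate reads $q$ tokens, with influence $(1+1/h)/q$ on each. By (2), the total weight of block $h+1-k$ is at most
$$2\varepsilon(1+1/h)^k\le6\varepsilon\qquad(1\le k\le h).$$
Padding tokens have weight zero. Hence $\sum_tw_t\le1+6\varepsilon h\le\rho$.

**(4) Pseudo-dimension.** Suppose $r\ge1$ prefixes are shattered. Say that a generator is *on* at a prefix if its value lies on the side of the threshold that does not contain $0$. All $2^r$ on–off patterns occur, and being on requires a nonzero value. In particular, none of the prefixes asks for a padding token.

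The *level* of a prefix is the block of the token it asks for, with level $h+1$ for the answer. Pick a prefix of the largest level $k$. The generators that are on there realize $2^{r-1}$ patterns. By part (1), they have at most $q^2$ different ancestors $v_{k-1}$. So the generators below one such ancestor realize at least $2^{r-1}/q^2$ patterns.

We show that this family of patterns has VC dimension at most $s$. If $k=h+1$, it has one member. Otherwise, the ancestor fixes all values at levels below $k$, and a value at position $j$ of level $k$ is determined by $c_{v_k}(j)\in\{0,\pm1\}$.

Suppose the family shatters $s+1$ of the prefixes. They all have level $k$. Their positions are distinct, because two prefixes at one position allow at most three patterns. Consider the pattern that is on at all of them, and the pattern that is on at all but one. These come from two different children whose graphs share $s$ points. This is impossible for distinct polynomials of degree less than $s$.

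The Sauer–Shelah lemma now gives
$$\frac{2^{r-1}}{q^2}\le\sum_{i\le s}\binom ri\le4^s(5/4)^r.\tag{9}$$
Since $\log_2(8/5)>2/3$, we conclude that
$$r\le\tfrac32(1+2b+2s)\le4(b+s)\le d.$$

**(5) A shared influence matrix.** Give each internal node $2^s$ children instead, and support every key on the same $q$ positions. Now $N=hs\gtrsim Hd$. Parts (1)–(3) are unchanged, and one influence matrix serves all generators. In part (4), a fixed ancestor yields at most $2^s$ patterns, so the outer inequality in (9) still holds. $\square$

### A.6 Proof of Theorem 4.1

Say that $f$ *misses* $x$ if $\|\mathrm{ans}_f(x)-\mathrm{ans}_{f^\star}(x)\|>\varepsilon/3$.

**(1) One consistent fit.** Consider the losses
$$\psi_f(x)=\min\{1,\ 3\|\mathrm{ans}_f(x)-\mathrm{ans}_{f^\star}(x)\|/\varepsilon\},\qquad f\in\mathcal F_\rho.$$
A maximal packing is a cover. So, under every empirical measure, these losses have covers of radius $1/128$ and size at most $e^{\mathcal E(\varepsilon/400)}$.

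Apply Fact 2 with $\tau=1/16$. It gives an integer $m_0$, with $8\le m_0\lesssim\Gamma$, that has the following property under every prompt distribution. With probability at least $15/16$ over $m_0$ examples, every consistent $f\in\mathcal F_\rho$ misses with probability at most $1/16$.

**(2) Few prompts are missed often.** Use batches of size $\lceil8m_0/\alpha\rceil$, and the same selection rule in each batch. Let $\pi(x)$ be the probability that the generator fitted to one batch misses $x$. Let $Z=\{x:\pi(x)>1/4\}$.

Suppose $P(Z)\ge\alpha/2$. A batch then contains at least $4m_0$ points of $Z$ in expectation. By Chebyshev's inequality, it contains at least $m_0$ of them with probability at least $15/16$. Conditioned on this, the first $m_0$ are independent draws from $P(\cdot\mid Z)$.

Part (1), applied to that distribution, gives $\mathbb E[\pi(x)\mid x\in Z]\le3/16$. This contradicts the definition of $Z$. Hence $P(Z)<\alpha/2$.

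**(3) Aggregation.** For $x\notin Z$, Hoeffding's inequality shows that at least half of the $K$ generators miss $x$ with probability at most $e^{-K/8}\le\alpha\delta/2$. By Markov's inequality, with probability at least $1-\delta$, the prompts outside $Z$ where this happens have measure at most $\alpha/2$.

On every other prompt outside $Z$, more than half of the answers are within $\varepsilon/3$ of the truth. Any of these is a valid output for Algorithm 1. Every valid output is within $2\varepsilon/3$ of one of them, because two strict majorities intersect. So the output is within $\varepsilon$ of the truth. The number of examples is $K\lceil8m_0/\alpha\rceil$, as claimed.

**(4) Lower bounds.** For the classes in Theorem 3.6, a prediction within $\varepsilon$ determines the sign of the answer. A successful learner therefore PAC learns a binary class of VC dimension $N$. Fact 3 gives $n\gtrsim N/\alpha$. $\square$
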